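\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\real}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alo}{\underline{\alpha}}
\newcommand{\aup}{\overline{\alpha}}
\newcommand{\qed}{\hfill$\Box$}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{properties}[theorem]{Properties}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Shapes of extreme halfspace depth contours and tail behaviour:\\
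a gap theorem with sharp exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the shape of the extreme halfspace depth regions, with their size discarded, says about the tail of a distribution on $\real^d$, $d\ge2$. Assume only that the rescaled regions converge to a convex body $K$ with the origin in its interior. We show that the finite positive tail exponents that can occur are exactly the indices of the regularly varying distributions with the same limit shape. For a polytope this produces a gap: either all moments are finite, or the depth along every ray is at least $t^{-\alpha_*-o(1)}$, where $\alpha_*\in(0,1]$ depends only on $K$ and is attained. We compute $\alpha_*$ for a central section of the cube in every dimension $d\ge3$. It equals $\log_2(4/3)$ for the centred regular octahedron. For the $\ell^1$ ball we prove that $\alpha_*$ is exponentially small in $d$. The same restrictions follow from the shape of the sample depth regions, at regularly spaced levels of larger order than $\log n/n$.
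\end{abstract}

\tableofcontents

\section{Introduction}

The halfspace depth of \cite{Tukey} describes a multivariate distribution by a nested family of convex regions. Far from the centre, these regions carry two kinds of information. One is their size, or equivalently the rate at which the depth decays. The other is their shape.

The link between size and tail behaviour has been studied in detail. \cite{ELL} and \cite{HE} obtained the decay rate under multivariate regular variation. \cite{SKV23} bounded the depth along rays for light and heavy tails and transferred the bounds to samples, and \cite{SKV25} built on these bounds a procedure for classifying tails.

Our starting point is a conjecture in \citet[Section~3.3.2]{SKV23}. The authors report that the convergence of the normalised sample depth cannot be observed at feasible sample sizes, and they suggest that the geometry of the depth contours could be used instead. The conjecture is informal, and we study the following version of it. Suppose that the extreme depth regions, after rescaling, approach a convex body $K$. Which tails are then possible?

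Several examples are known. Elliptical distributions have elliptical contours whatever their tail; see \citet[Theorem~2.10]{SKV23} for an asymptotic version. For log-concave distributions, the extreme contours follow those of the density \citep{Fresen}. Independent identically distributed symmetric stable coordinates of index at most one give cubes; see \cite{CT} and \cite{Nagy}. Under regular variation, the limit shape is determined by the index and the spectral measure \citep{HE}. When the index $\alpha$ is at least one, the symmetric shapes so obtained are the classical $L_\alpha$-zonoids, whose connection with stable laws is developed by \cite{Molchanov}. When $\alpha<1$, the directional quantiles need not form a support function, and further shapes become possible. All these results start from a model for the tail and deduce the shape.

We go in the opposite direction, with no model for the tail. To each body $K$ we attach a set $A(K)\subset(0,\infty)$, defined in terms of $K$ alone, and prove that it is exactly the set of finite positive tail exponents compatible with $K$. For a polytope, we show that $A(K)$ is nonempty and has a largest element $\alpha_*(K)\le1$. Unless all moments are finite, the depth is then bounded below by $t^{-\alpha_*(K)-o(1)}$ along every ray, and an example attains this exponent. For instance:
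\begin{quote}
If the extreme depth regions of a distribution on $\real^3$ have the centred regular octahedron as limit shape, then one finite moment of order greater than $\log_2(4/3)=0.415\ldots$ forces all moments to be finite. No smaller number has this property.
\end{quote}
We obtain a corresponding exact value in each dimension $d\ge3$, and we show that the critical exponent of the $\ell^1$ ball decreases exponentially with $d$. The results also mark the limits of the conjectured approach. Every shape is compatible with tails that are only barely lighter than all powers. A symmetric shape that allows an exponent $\alpha\le2$ allows every smaller positive one.

Regular variation is dispensed with by averaging over well chosen ranges of scales, in the spirit of the P\'olya peaks of \cite{DS}. Polytopes are realised by placing a cusp of the directional tail function at each facet normal. This step uses the fact, familiar from \cite{DM}, that a small power of a finite metric is nearly equilateral. The exact exponents come from a fractional Hlawka inequality \citep[see][]{Ressel} and its extension to many vectors in the manner of \cite{Djokovic}. For the $\ell^1$ ball we borrow from \cite{KKS} the comparison of a random sign sum with a lazy one.

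\medskip
{\it Notation.} Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, $S^{d-1}$ is the unit sphere, $y_+=\max(y,0)$, and $X$ has distribution $\pr$. Halfspaces are closed. A \emph{body} is a compact convex set with the origin in its interior, and all polytopes considered are bodies. A body is \emph{symmetric} if $K=-K$. Its support function is $h_K(p)=\max_{x\in K}\ip px$.

\medskip
{\it Structure of the paper.} Section~\ref{sec:pop} states the population results. Section~\ref{sec:sample} gives the sample version and discusses examples. Proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists what remains open. The appendix recalls the deviation inequality used for samples.

\section{Geometry of extreme depth regions}\label{sec:pop}

\subsection{State of the art: Definitions and properties}

\begin{definition}[Halfspace depth; \textnormal{\cite{Tukey}}]
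The depth $HD(x,\pr)$ is the infimum of $\pr(H)$ over the halfspaces $H$ containing $x$. The depth region of level $\gamma\in(0,1)$ is
$D(\gamma,\pr)=\{x:HD(x,\pr)\ge\gamma\}$.
\end{definition}

In terms of the directional quantiles $\tau_p(\gamma)=\max\{t:\pr(\ip pX\ge t)\ge\gamma\}$,
\begin{equation}\label{eq:region}
D(\gamma,\pr)=\{x:\ip px\le\tau_p(\gamma)\text{ for all }p\in S^{d-1}\}.
\end{equation}

\begin{definition}[Shape]
Let $K$ be a body and $\delta>0$. We say that $\pr$ has \emph{shape $K$ within $\delta$} if there is a function $r$, with $r(\gamma)\to\infty$ as $\gamma\to0$, such that
$$r(\gamma)K\subset D(\gamma,\pr)\subset(1+\delta)\,r(\gamma)K\qquad\text{for all small }\gamma.$$
It has \emph{limit shape} $K$ if this holds for every $\delta>0$.
\end{definition}

Having limit shape $K$ is equivalent to the Hausdorff convergence $D(\gamma,\pr)/r(\gamma)\to K$ for some $r(\gamma)\to\infty$. Nothing is assumed about the rate of growth of $r$.

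We measure the tail $T(t)=\pr(\|X\|\ge t)$ by its lower and upper exponents
$$
\alo(\pr)=\liminf_{t\to\infty}\frac{-\log T(t)}{\log t},\qquad
\aup(\pr)=\limsup_{t\to\infty}\frac{-\log T(t)}{\log t},
$$
which take values in $[0,\infty]$. Recall that $\alo(\pr)=\sup\{a\ge0:\E\|X\|^a<\infty\}$.

For $\alpha>0$ and a finite measure $\sigma$ on $S^{d-1}$, put
$$
\Phi_{\sigma,\alpha}(p)=\int\ip ps_+^\alpha\,\sigma(ds),\qquad
K(\sigma,\alpha)=\{x:\ip px\le\Phi_{\sigma,\alpha}(p)^{1/\alpha}\text{ for all }p\}.
$$
We may equally use finite measures on $\real^d$ with a moment of order $\alpha$, since projecting on the sphere with weight $\|s\|^\alpha$ leaves $\Phi_{\sigma,\alpha}$ unchanged. In the regularly varying setting of \cite{HE}, recalled in \citet[Proposition~2.14]{SKV23}, the normalised depth at $tx$ tends to the infimum of $\Phi_{\sigma,\alpha}(p)/\ip px^\alpha$ over $\ip px>0$, where $\sigma$ is proportional to the spectral measure. The upper level sets of this limit are the dilates of $K(\sigma,\alpha)$. This suggests the following definition.

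\begin{definition}[Admissible exponents]
For a body $K$, let
$$A(K)=\{\alpha\in(0,\infty):K=K(\sigma,\alpha)\text{ for some }\sigma\}.$$
\end{definition}

The set $A(K)$ is unchanged by invertible linear maps of $K$, as one sees by applying the map to $\sigma$. Recall that a \emph{zonoid} is a symmetric body with support function $\int|\ip ps|\,\mu(ds)$ for some measure $\mu$. A symmetric polytope is a zonoid exactly when it is a sum of segments \citep[Section~3.5]{Schneider}. The following facts rest on standard arguments, which we give in Section~\ref{ss:properties}.

\begin{properties}\label{prop:basic}
Let $K$ be a body.
\begin{itemize}
\item[(i)] $A(K)$ is closed in $(0,\infty)$.
\item[(ii)] If $A(K)$ meets $(1,\infty)$, then $K$ is strictly convex. If $1\in A(K)$, then $K$ is a translate of a zonoid.
\item[(iii)] Let $K$ be symmetric. Then $1\in A(K)$ if and only if $K$ is a zonoid, and $2\in A(K)$ if and only if $K$ is an ellipsoid. In the latter case $A(K)=(0,\infty)$.
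\item[(iv)] If $K$ is symmetric and $\alpha\in A(K)\cap(0,2]$, then $(0,\alpha]\subset A(K)$.
\end{itemize}
\end{properties}

\subsection{Tail behaviours allowed by a shape}

The set $A(K)$ was motivated by regular variation. Our first theorem shows that it constrains every distribution, and that the shape need only be known approximately.

\begin{theorem}\label{thm:main}
Let $K$ be a body.
\begin{itemize}
\item[(i)] For each compact set $J\subset(0,\infty)\setminus A(K)$ there is $\delta=\delta(K,J)>0$ such that every $\pr$ with shape $K$ within $\delta$ satisfies $[\alo(\pr),\aup(\pr)]\cap J=\emptyset$.
\item[(ii)] If $\pr$ has limit shape $K$, then
\begin{equation}\label{eq:inclusion}
[\alo(\pr),\aup(\pr)]\cap(0,\infty)\subset A(K).
\end{equation}
Moreover, for some $C<\infty$, all large $t$ and all $x\in S^{d-1}$,
\begin{equation}\label{eq:depthtail}
C^{-1}\,T(Ct)\le HD(tx,\pr)\le T(t).
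\end{equation}
\end{itemize}
\end{theorem}

By \eqref{eq:depthtail}, $\alo(\pr)$ and $\aup(\pr)$ are also the lower and upper decay exponents of the depth along every ray. The next theorem shows that $A(K)$ cannot be replaced by a smaller set. It also shows that no shape guarantees a prescribed rate of decay beyond the powers.

\begin{theorem}\label{thm:attain}
Let $K$ be a body.
\begin{itemize}
\item[(i)] For each $\alpha\in A(K)$ there is a regularly varying distribution with a smooth positive density, limit shape $K$, and $T(t)\sim t^{-\alpha}$.
\item[(ii)] Let $g>0$ satisfy $t^ag(t)\to0$ as $t\to\infty$, for all $a$. There is a distribution with limit shape $K$ and all moments finite, such that $T(t)\ge g(t)$ for all large $t$.
\end{itemize}
\end{theorem}

\subsection{Polytopes and their critical exponents}

By Properties~\ref{prop:basic}(ii), a polytope admits no exponent greater than one, and it admits the exponent one only if it is a translate of a sum of segments. Nevertheless, every polytope is the limit shape of some power tail.

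\begin{theorem}[Gap theorem]\label{thm:gap}
Let $K$ be a polytope.
\begin{itemize}
\item[(i)] $A(K)$ contains all sufficiently small $\alpha>0$ and has a largest element $\alpha_*(K)\le1$. The inequality is strict unless $K$ is a translate of a sum of segments. If $K$ is symmetric, then $A(K)=(0,\alpha_*(K)]$.
\item[(ii)] If $\pr$ has limit shape $K$, then either all moments of $\pr$ are finite, or, for every $\eps>0$,
$$\inf_{x\in S^{d-1}}HD(tx,\pr)\ge t^{-\alpha_*(K)-\eps}\qquad\text{for all large }t.$$
This statement is false with any smaller number in place of $\alpha_*(K)$.
\end{itemize}
\end{theorem}

In particular, one finite moment of order greater than $\alpha_*(K)$ implies that all moments are finite. We now compute $\alpha_*$ for one polytope in each dimension $d\ge3$. Let
$$C_d=\{x\in[-1,1]^{d+1}:x_1+\dots+x_{d+1}=0\},$$
viewed as a body in the $d$-dimensional space that it spans. The vertices of $C_3$ are the six permutations of $(1,1,-1,-1)$, so $C_3$ is a regular octahedron.

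\begin{theorem}\label{thm:section}
Let $d\ge3$ and $\ell=\lfloor(d+1)/2\rfloor$. Then
$$\alpha_*(C_d)=\frac{\log\big(\ell(d+1-\ell)/d\big)}{\log\ell}.$$
In particular, the centred regular octahedron has critical exponent $\log_2(4/3)$.
\end{theorem}

These values tend to one as $d\to\infty$. The other natural generalisation of the octahedron behaves very differently.

\begin{theorem}\label{thm:cross}
For $B_1^d=\{x:|x_1|+\dots+|x_d|\le1\}$,
$$\frac{2^{-d}}{12\sqrt d}\ \le\ \alpha_*(B_1^d)\ \le\ -\log_2\big(1-(3/4)^d\big).$$
\end{theorem}

The bodies $C_d$ and $B_1^d$ are symmetric, but Theorem~\ref{thm:gap}(ii) applies to them without any symmetry assumption on $\pr$.

\section{Sample version and examples}\label{sec:sample}

\subsection{Empirical depth regions}

Let $\pr_n$ be the empirical measure of the first $n$ terms of an i.i.d.\ sequence with distribution $\pr$. Fix levels $\gamma_n\in(0,1)$ such that
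\begin{equation}\label{eq:levels}
\gamma_n\to0,\qquad \gamma_{n+1}/\gamma_n\to1,\qquad n\gamma_n/\log n\to\infty.
\end{equation}
The levels $n^{-\beta}$, $0<\beta<1$, used in \cite{SKV23} qualify. We say that the \emph{sample has shape $K$ within $\delta$} if there are numbers $r_n\to\infty$, which may depend on the sample, such that
$$r_nK\subset D(\gamma_n,\pr_n)\subset(1+\delta)\,r_nK\qquad\text{for all large }n.$$
It has limit shape $K$ if this holds for every $\delta>0$.

\begin{theorem}\label{thm:sample}
Assume \eqref{eq:levels}.
\begin{itemize}
\item[(i)] For every $\pr$, the following holds almost surely. Theorem~\ref{thm:main} and the alternative in Theorem~\ref{thm:gap}(ii) remain true when the hypothesis on the shape of $\pr$ is replaced by the same hypothesis on the shape of the sample.
\item[(ii)] For the distributions constructed for Theorem~\ref{thm:attain}(i), the sample has limit shape $K$ almost surely.
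\end{itemize}
\end{theorem}

The critical exponents are therefore the same for samples as for populations. Part~(i) does not assume that the population regions have a limit shape. In contrast with \citet[Theorem~3.8]{SKV23}, it involves neither regular variation nor a normalising function derived from $\pr$.

\subsection{Illustration and discussion}

\begin{example}[Ellipsoids]\rm
By Properties~\ref{prop:basic}(iii), ellipsoids are the only symmetric shapes that exclude no finite positive exponent. For any other symmetric body $K$, with norm $\|\cdot\|_K$, the density proportional to $(1+\|x\|_K)^{-d-2}$ has tail exponent $2$. It therefore does not have limit shape $K$, although all its level sets are dilates of $K$. Thus the transfer of shape from density to depth for all tails, as in \citet[Theorem~2.10]{SKV23}, extends to no other symmetric body.
\end{example}

\begin{example}[A shape that identifies the exponent]\rm
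Let $\beta>2$ and let $K$ be the unit ball of $\ell^{\beta/(\beta-1)}$, so that $h_K(p)=\|p\|_\beta$. Unit masses at the points $\pm e_i$ show that $\beta\in A(K)$. This is the spectral measure of independent symmetric Pareto$(\beta)$ coordinates, a two-sided version of the simulated examples of \cite{SKV23}. We have
$$A(K)=(0,1]\cup\{\beta\}\quad(d=2),\qquad A(K)=\{\beta\}\quad(d\ge3).$$
This is a translation of known results on isometric embeddings \citep{Dor,Koldobsky}. Indeed, $K$ is smooth and symmetric, so if $\alpha\in A(K)$, then Lemma~\ref{lem:criterion} and \eqref{eq:even} below give $\|p\|_\beta^\alpha=\frac12\int|\ip ps|^\alpha\sigma(ds)$. For $\alpha>1$,
$$\int\big(|s_1+ts_2|^\alpha+|s_1-ts_2|^\alpha-2|s_1|^\alpha\big)\,\sigma(ds)=O(|t|^\beta)=o(t^2)\qquad(t\to0).$$
The integrand is nonnegative, so Fatou's lemma gives $s_1s_2=0$ for $\sigma$-almost all $s$. Taking $p=e_1+e_2$ yields $2^{\alpha/\beta}=2$, that is, $\alpha=\beta$. For $\alpha\le1$, the function $\exp(-\|p\|_\beta^\alpha)$ is the characteristic function of a stable law. \cite{Koldobsky} proved that it is not positive definite when $d\ge3$ and $\beta>2$. When $d=2$, every symmetric body is a zonoid, and Properties~\ref{prop:basic} apply.

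Theorem~\ref{thm:main} now shows, for $d\ge3$, that a distribution with this limit shape satisfies $T(t)=t^{-\beta+o(1)}$, unless all its moments are finite or $T(t)=t^{-o(1)}$.
\end{example}

\begin{example}[Polygons and simplices]\rm
A symmetric polygon is a sum of segments, so its critical exponent is $1$. A simplex with centroid at the origin has $\alpha_*\le1/2$. To see this, represent it as $\{x\in\real^{d+1}:\sum x_i=0,\ \max x_i\le1\}$, where $\max(-x_i)=d$ for each $i$. If $\sum s_i=0$ and $\alpha\le1$, then at most $d$ coordinates are negative, and
$$\sum_i(-s_i)_+^\alpha\le d^{1-\alpha}\Big(\sum_i(s_i)_+\Big)^\alpha\le d^{1-\alpha}\sum_i(s_i)_+^\alpha.$$
Integrating against $\sigma$ and using Lemma~\ref{lem:criterion} gives $d^\alpha\le d^{1-\alpha}$.
\end{example}

\begin{example}[Laplace coordinates]\rm
A vector of independent standard Laplace variables is distributed as $RU$, with $U$ uniform on $B_1^d$ and $R$ an independent Gamma$(d+1)$ variable. By the argument in Section~\ref{ss:attain}, it has limit shape $B_1^d$. Some power tails have the same limit shape, but by Theorem~\ref{thm:cross} their exponent is below $0.084$ when $d=10$, and below $0.005$ when $d=20$.
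\end{example}

\section{Proofs}\label{sec:proofs}

Call $q\ne0$ a \emph{tangent normal} of $K$ if it is an outer normal at a boundary point where $K$ has a unique supporting hyperplane. For a polytope these are the facet normals. By \citet[Theorem~18.8]{Rockafellar},
\begin{equation}\label{eq:tangent}
K=\{x:\ip qx\le h_K(q)\text{ for all tangent normals }q\}.
\end{equation}
Since $K$ is bounded, each $s\in S^{d-1}$ has $\ip qs>0$ for some tangent normal $q$. By compactness, there are tangent normals $v_1,\dots,v_M$ with $h_K(v_i)=1$, and $c_K>0$, such that
\begin{equation}\label{eq:finite}
\max_{i\le M}\ip{v_i}s\ge c_K\qquad\text{for all }s\in S^{d-1}.
\end{equation}
We write $\Phi$ for $\Phi_{\sigma,\alpha}$ when there is no ambiguity.

\begin{lemma}\label{lem:criterion}
A body $K$ equals $K(\sigma,\alpha)$ if and only if $\Phi\ge h_K^\alpha$ everywhere, with equality at every tangent normal.
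\end{lemma}

\noindent{\bf Proof.} The inequality is equivalent to $K\subset K(\sigma,\alpha)$. Equality at the tangent normals gives the reverse inclusion, by \eqref{eq:tangent}. Conversely, let $K=K(\sigma,\alpha)$ and let $z$ be a boundary point with a unique supporting hyperplane. The continuous nonnegative function $\Phi(p)^{1/\alpha}-\ip pz$ vanishes at some $p\in S^{d-1}$, since otherwise $z$ would be an interior point. For this $p$ we have $\ip pz=h_K(p)=\Phi(p)^{1/\alpha}$. So $p$ is the unit normal at $z$, and equality holds there. \qed

\medskip
If $K$ is symmetric, the criterion is preserved when $\sigma$ is averaged with its reflection. We may then assume that
\begin{equation}\label{eq:even}
\Phi(p)=\tfrac12\int|\ip ps|^\alpha\,\sigma(ds).
\end{equation}

\subsection{Proof of Properties~\ref{prop:basic}}\label{ss:properties}

(i) Let $K=K(\sigma_k,\alpha_k)$ with $\alpha_k\to\alpha\in(0,\infty)$. By Lemma~\ref{lem:criterion} and \eqref{eq:finite},
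$$M=\sum_i\Phi_{\sigma_k,\alpha_k}(v_i)\ge c_K^{\alpha_k}\,\sigma_k(S^{d-1}).$$
Hence a subsequence of $(\sigma_k)$ converges weakly, and the criterion passes to the limit.

(ii) For $\alpha\ge1$, the function $\Phi^{1/\alpha}$ is sublinear by Minkowski's inequality, so it equals $h_K$. For $\alpha>1$ it is differentiable away from the origin, which means that $K$ is strictly convex \citep[Section~1.7]{Schneider}. For $\alpha=1$, use $y_+=(|y|+y)/2$.

(iii) By \eqref{eq:even}, the identity $\Phi=h_K^\alpha$ describes the zonoids when $\alpha=1$, and makes $h_K^2$ a quadratic form when $\alpha=2$. Conversely, if $h_K(p)^2=\ip p{\Sigma p}$ and $Z$ is centred Gaussian with covariance $\Sigma$, then $\E\ip pZ_+^\alpha$ is proportional to $h_K(p)^\alpha$ for every $\alpha>0$.

(iv) With $\Phi$ as in \eqref{eq:even} and $\alpha\le2$, the function $e^{-\Phi}$ is the characteristic function of a symmetric $\alpha$-stable vector $Y$ \citep[Chapter~2]{ST}. For $0<\beta<\alpha$, scaling gives $\E\ip pY_+^\beta=c\,\Phi(p)^{\beta/\alpha}$ with $0<c<\infty$. So $c^{-1}$ times the law of $Y$ represents $K$ with exponent $\beta$. \qed

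\subsection{Proof of Theorem~\ref{thm:main}}

We use a hypothesis that covers samples as well. Say that $\pr$ satisfies $(S_\delta)$ if there are probability measures $\Q_n$ and sequences $\gamma_n\to0$, $r_n\to\infty$, $\eps_n\to0$, with $\gamma_n>0$ and $\gamma_{n+1}/\gamma_n\to1$, such that for all large $n$
\begin{gather}
|\Q_n(H)-\pr(H)|\le\eps_n\max\{\pr(H),\gamma_n\}\quad\text{for all halfspaces }H,\label{eq:approx}\\
r_nK\subset D(\gamma_n,\Q_n)\subset(1+\delta)\,r_nK.\label{eq:sandwich}
\end{gather}
If $\pr$ has shape $K$ within $\delta$, then $(S_\delta)$ holds with $\Q_n=\pr$ and $\gamma_n=1/n$. We prove part (i) assuming only $(S_\delta)$, and part (ii) assuming only $(S_\delta)$ for all $\delta>0$.

The first lemma turns the shape into a comparison of directional tails.

\begin{lemma}\label{lem:geometry}
Let $q$ be a tangent normal with $h_K(q)=1$, and let $0<\eta\le1$. There is $\delta>0$, depending only on $K,q,\eta$, with the following property. If $\pr$ satisfies $(S_\delta)$ and $h_K(p)=1$, then for all large $t$
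\begin{equation}\label{eq:key}
\pr\big(\ip qX\ge(1+\eta)t\big)\le(1+2\eta)\,\pr\big(\ip pX\ge t\big)+\pr\big(\eta\|X\|\ge t\big).
\end{equation}
Moreover, $(S_\delta)$ for any $\delta$ implies $T>0$, and $(S_\delta)$ for a small enough $\delta$ implies \eqref{eq:depthtail}.
\end{lemma}

\noindent{\bf Proof.} A halfspace of $\Q_n$-measure less than $\gamma_n$ is disjoint from $D(\gamma_n,\Q_n)$. So, by \eqref{eq:approx} and \eqref{eq:sandwich}, for large $n$,
\begin{equation}\label{eq:miss}
\pr(H)<(1-\eps_n)\gamma_n\quad\Longrightarrow\quad H\cap r_nK=\emptyset.
\end{equation}
Since $r_n\to\infty$, every point has positive depth under $\pr$. In particular, all halfspaces have positive measure and $T>0$.

Let $z$ be a boundary point at which $q$ is the unique normal up to scaling. As $\delta\downarrow0$, the compact sets
$$V_\delta=\{q':h_K(q')\le1,\ \ip{q'}z\ge(1+2\delta)^{-1}\}$$
decrease to $\{q\}$. Choose $\delta$ so that $\|q'-q\|\le\eta^2$ on $V_\delta$. By \eqref{eq:sandwich}, the point $(1+2\delta)r_nz$ lies in a halfspace of $\Q_n$-measure less than $\gamma_n$. This halfspace misses $r_nK$, so it has the form $\{x:\ip{q^{(n)}}x\ge r_n\}$ with $q^{(n)}\in V_\delta$. Using \eqref{eq:approx} once more,
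\begin{equation}\label{eq:qn}
\|q^{(n)}-q\|\le\eta^2,\qquad \pr\big(\ip{q^{(n)}}X\ge r_n\big)\le\frac{\gamma_n}{1-\eps_n}.
\end{equation}

For small $\pi>0$, let $n=n(\pi)$ be the largest index with $\gamma_n>(1+\eta)\pi$. As $\pi\to0$, we have $n\to\infty$ and $\gamma_n/\pi\to1+\eta$. Hence, for small $\pi$,
\begin{equation}\label{eq:choice}
\pi<(1-\eps_n)\gamma_n,\qquad\frac{\gamma_n}{1-\eps_n}\le(1+2\eta)\pi.
\end{equation}
Take $\pi=\pr(\ip pX\ge t)$ with $t$ large. Then \eqref{eq:miss} gives $r_n<t$. If $\ip qX\ge(1+\eta)t$, then either $\ip{q^{(n)}}X\ge t>r_n$ or $\eta^2\|X\|\ge\eta t$. Together with \eqref{eq:qn} and \eqref{eq:choice}, this proves \eqref{eq:key}.

The upper bound in \eqref{eq:depthtail} is immediate. For the lower bound, take $\eta\le1$ with $\eta^2\le c_K/2$, and take $\delta$ small enough for \eqref{eq:qn} to apply to each of $v_1,\dots,v_M$. Let $\pi=HD(tx,\pr)$, which tends to zero uniformly in $x\in S^{d-1}$, and let $n=n(\pi)$. By \eqref{eq:choice} and \eqref{eq:miss}, $tx\notin r_nK$. Hence $r_n\le C_1t$, with $C_1$ depending only on $K$. By \eqref{eq:finite}, $\|X\|\ge2r_n/c_K$ implies $\ip{v_i^{(n)}}X\ge r_n$ for some $i$. Therefore $T(2C_1t/c_K)\le3M\pi$. \qed

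\medskip
The second lemma supplies a substitute for the spectral measure.

\begin{lemma}\label{lem:average}
Suppose that $T>0$ and $\alpha\in[\alo(\pr),\aup(\pr)]\cap(0,\infty)$. There are a probability measure $\sigma$ on $S^{d-1}$ and finite measures $\mu_n$ carried by $[n,\infty)$ such that
$$\int\pr\big(f(X)\ge t\big)\,\mu_n(dt)\longrightarrow\int f^\alpha\,d\sigma$$
for every continuous $f:\real^d\to[0,\infty)$ that is positively homogeneous of degree one.
\end{lemma}

\noindent{\bf Proof.} {\it Step 1: choice of scales.} Put $\psi(x)=e^{\alpha x}T(e^x)$. We claim that for all $L,C,x_0>0$ there are $y\ge x\ge x_0$ with
\begin{equation}\label{eq:window}
\int_{x+L}^{y+L}\psi>C\big(\psi(x)+\psi(y)\big).
\end{equation}
Suppose that this fails for some $L,C,x_0$.

If $\psi$ is integrable at $+\infty$, set $\Psi(x)=\int_x^\infty\psi$. Letting $y\to\infty$ along a sequence with $\psi(y)\to0$ gives $\Psi(x+L)\le C\psi(x)$ for $x\ge x_0$. Integrating over $x\in[z-1,z]$, we obtain
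$$\Psi(z+L)\le C\big(\Psi(z-1)-\Psi(z)\big)\le C\big(\Psi(z-1)-\Psi(z+L)\big).$$
Thus $\Psi(z+L)\le\frac C{C+1}\Psi(z-1)$, and $\Psi$ decays exponentially. Since $T$ is nonincreasing, $\psi(z)\le e^\alpha\Psi(z-1)$. Hence $\alo(\pr)>\alpha$, a contradiction.

If $\psi$ is not integrable at $+\infty$, set $\Psi(y)=\int_{x_0+L}^y\psi-C\psi(x_0)$. For large $y$,
$$0<\Psi(y)\le\Psi(y+L)\le C\psi(y).$$
As $\Psi'=\psi$ almost everywhere, $\Psi(y)\ge ce^{y/C}$ for some $c>0$ and all large $y$. Then $\psi$ also grows at least exponentially, and $\aup(\pr)<\alpha$. This contradiction proves the claim.

For $n\ge2$, apply \eqref{eq:window} with $L=\log n$, $C=n^{2\alpha+1}/\alpha$ and $x_0=n$. With $a_n=e^x$ and $b_n=e^y$, it becomes
\begin{equation}\label{eq:In}
I_n:=\int_{na_n}^{nb_n}T(t)\,d(t^\alpha)>n^{2\alpha+1}\big(a_n^\alpha T(a_n)+b_n^\alpha T(b_n)\big).
\end{equation}

{\it Step 2: averaging.} Let $\mu_n$ be the restriction of $I_n^{-1}d(t^\alpha)$ to $[na_n,nb_n]$, and define
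$$
w_n(r)=\mu_n([0,r]),\qquad
e_n(r)=\frac1{I_n}\Big(\int_{a_n}^{n^2a_n}+\int_{b_n}^{n^2b_n}\Big)\one_{\{t\le r\}}\,d(t^\alpha).
$$
Then $\E w_n(\|X\|)=1$, and $\E e_n(\|X\|)\le1/n$ by \eqref{eq:In}. For $1/n\le\lambda\le n$, a change of variables gives
$$w_n(\lambda r)=\frac{\lambda^\alpha}{I_n}\int_{na_n/\lambda}^{nb_n/\lambda}\one_{\{t\le r\}}\,d(t^\alpha),
\qquad\text{so}\qquad|w_n(\lambda r)-\lambda^\alpha w_n(r)|\le\lambda^\alpha e_n(r).$$
For $0\le\lambda<1/n$, monotonicity of $w_n$ shows that $w_n(\lambda r)$ and $\lambda^\alpha w_n(r)$ both lie between $0$ and $n^{-\alpha}(w_n(r)+e_n(r))$. Consequently, if $1\le\Lambda\le n$,
\begin{equation}\label{eq:homog}
\sup_{0\le\lambda\le\Lambda}|w_n(\lambda r)-\lambda^\alpha w_n(r)|\le\Lambda^\alpha e_n(r)+n^{-\alpha}w_n(r).
\end{equation}
Define probability measures on $S^{d-1}$ by $\sigma_n(B)=\E\big[w_n(\|X\|);\,X/\|X\|\in B\big]$. Apply \eqref{eq:homog} with $r=\|X\|$, $\lambda=f(X/\|X\|)$ and $\Lambda=\max(1,\max_{S^{d-1}}f)$. For $n\ge\Lambda$ this gives
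$$\Big|\E w_n(f(X))-\int f^\alpha\,d\sigma_n\Big|\le\frac{\Lambda^\alpha}n+n^{-\alpha}.$$
By Fubini's theorem, $\E w_n(f(X))=\int\pr(f(X)\ge t)\,\mu_n(dt)$. It remains to pass to a subsequence along which $\sigma_n$ converges weakly. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}.} Suppose that no $\delta$ works for $J$. Then, for each $k$, there is a distribution satisfying $(S_{1/k})$ whose interval $[\alo,\aup]$ contains some $\alpha_k\in J$. Let $\sigma_k$ be the corresponding probability measure from Lemma~\ref{lem:average}. Along a subsequence, $\alpha_k\to\alpha\in J$ and $\sigma_k\to\sigma$ weakly.

Fix $\eta\in(0,1]$, a tangent normal $q$ and a vector $p$, with $h_K(q)=h_K(p)=1$. For large $k$, the $k$-th distribution satisfies \eqref{eq:key} for all large $t$. Integrate this inequality against its measures $\mu_n$ and let $n\to\infty$. Lemma~\ref{lem:average} gives
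$$(1+\eta)^{-\alpha_k}\,\Phi_{\sigma_k,\alpha_k}(q)\le(1+2\eta)\,\Phi_{\sigma_k,\alpha_k}(p)+\eta^{\alpha_k}.$$
Letting $k\to\infty$ and then $\eta\to0$, we obtain $\Phi_{\sigma,\alpha}(q)\le\Phi_{\sigma,\alpha}(p)$.

Thus the minimum $m$ of $\Phi_{\sigma,\alpha}$ on $\{h_K=1\}$ is attained at every tangent normal in this set. By \eqref{eq:finite}, $Mm\ge c_K^\alpha>0$. Lemma~\ref{lem:criterion} now gives $K=K(\sigma/m,\alpha)$, so $\alpha\in A(K)$. This contradicts $\alpha\in J$ and proves (i).

The inclusion \eqref{eq:inclusion} follows by taking $J$ to be a single point, and \eqref{eq:depthtail} is part of Lemma~\ref{lem:geometry}. \qed

\subsection{Proof of Theorem~\ref{thm:attain}}\label{ss:attain}

(i) Write $K=K(\sigma,\alpha)$. After dilating $K$, we may assume that $\sigma$ is a probability measure. Let $X=R\Theta+Z$, where $R,\Theta,Z$ are independent, $\pr(R\ge t)=t^{-\alpha}$ for $t\ge1$, $\Theta$ has law $\sigma$, and $Z$ is standard Gaussian. Then $X$ has a smooth positive density. For $p\in S^{d-1}$ and $t\ge1$,
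$$\pr(\ip p{R\Theta}\ge t)=\Phi(p)\,t^{-\alpha}.$$
Since $\pr(\|Z\|\ge\sqrt t)=o(t^{-\alpha})$, the vector $X$ is regularly varying with spectral measure $\sigma$, $T(t)\sim t^{-\alpha}$, and $t^\alpha\pr(\ip pX\ge t)\to\Phi(p)$ uniformly on $S^{d-1}$. As $\Phi\ge h_K^\alpha$ is bounded away from zero there, $\tau_p(\gamma)\sim(\Phi(p)/\gamma)^{1/\alpha}$ uniformly in $p$. By \eqref{eq:region},
\begin{equation}\label{eq:rvshape}
\gamma^{1/\alpha}D(\gamma,\pr)\longrightarrow K.
\end{equation}

(ii) Let $X=RU$, with $U$ uniform on $K$ and $R>0$ independent of $U$. Assume that the survival function $\bar F$ of $R$ is continuous and eventually strictly decreasing, and that $\bar F(\lambda t)/\bar F(t)\to0$ for every $\lambda>1$. Then all moments are finite. For $0<\eta<1$, the number
$$c_\eta=\inf_{p\in S^{d-1}}\pr\big(\ip pU\ge(1-\eta)h_K(p)\big)$$
is positive, and for $t>0$
$$c_\eta\,\bar F\big(t/(1-\eta)\big)\le\pr\big(\ip pX\ge t\,h_K(p)\big)\le\bar F(t).$$
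Define $r=r(\gamma)$ by $\bar F(r)=\gamma$. For small $\gamma$ we have $c_\eta\bar F((1-\eta)r)\ge\gamma$, and so
$$(1-\eta)^2\,r\,h_K(p)\le\tau_p(\gamma)\le r\,h_K(p)\qquad\text{for all }p\in S^{d-1}.$$
Hence the limit shape is $K$.

Finally, dilate $K$ so that $\pr(\|U\|\ge1)\ge1/2$. Choose a continuous nondecreasing $a:[1,\infty)\to[1,\infty)$ tending to infinity so slowly that $t^{-a(t)}\ge2g(t)$ for large $t$. Then $\bar F(t)=t^{-a(t)}$ satisfies $\bar F(\lambda t)/\bar F(t)\le\lambda^{-a(t)}\to0$, and $T\ge\bar F/2\ge g$ eventually. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

For unit vectors $p,u$, put $\rho(p,u)=(1-\ip pu^2)^{1/2}$. This is $2^{-1/2}$ times the Frobenius norm of $pp^T-uu^T$, so $\rho$ satisfies the triangle inequality. Also,
\begin{equation}\label{eq:rho}
\min\{\|p-u\|,\|p+u\|\}\le\sqrt2\,\rho(p,u).
\end{equation}
If $Z$ is a standard Gaussian vector in $u^\perp$, then $\E\ip pZ_+^\alpha$ is proportional to $\rho(p,u)^\alpha$. Hence every positive combination of the functions $\rho(\cdot,u)^\alpha$ is the restriction of some $\Phi_{\sigma,\alpha}$ to $S^{d-1}$.

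\begin{lemma}\label{lem:cusp}
Let $u_1,\dots,u_N\in S^{d-1}$, $N\ge2$, satisfy $\rho(u_i,u_j)\ge\theta>0$ for $i\ne j$. Let $L\ge0$ and $\alpha>0$ satisfy
\begin{equation}\label{eq:small}
8N\alpha\,\big(1+L+\log(1/\theta)\big)\le1.
\end{equation}
Let $\varphi:S^{d-1}\to\real$ be such that, for all $j$ and $p$,
$$\varphi(u_j)=\varphi(-u_j),\qquad|\varphi(u_j)-1|\le L\alpha,\qquad\varphi(p)\le\varphi(u_j)+L\alpha\,\rho(p,u_j).$$
Then there are $c_1,\dots,c_N>0$ such that $\sum_ic_i\,\rho(p,u_i)^\alpha\ge\varphi(p)$ on $S^{d-1}$, with equality at all the points $\pm u_j$.
\end{lemma}

\noindent{\bf Proof.} In this proof $|\cdot|_\infty$ denotes the maximum norm on $\real^N$ and the induced matrix norm. Let $B=\one\one^T-I$, where $\one$ is the vector of ones. Then $B^{-1}=(N-1)^{-1}\one\one^T-I$, so $|B^{-1}|_\infty\le2$.

Write the matrix $(\rho(u_i,u_j)^\alpha)_{i,j}$ as $B-E$. The diagonal of $E$ vanishes, and its other entries lie in $[0,\alpha\log(1/\theta)]$. By \eqref{eq:small}, $|E|_\infty\le1/8$, so $B-E$ is invertible. Let $c$ solve $(B-E)c=(\varphi(u_j))_j$. This gives the required equalities.

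Put $c^0=\one/(N-1)$, so that $Bc^0=\one$. Then
$$B(c-c^0)=(\varphi(u_j)-1)_j+Ec^0+E(c-c^0),$$
and therefore
$$|c-c^0|_\infty\le2L\alpha+2\alpha\log(1/\theta)+\tfrac14|c-c^0|_\infty.$$
By \eqref{eq:small}, $|c-c^0|_\infty\le1/(3N)$. It follows that $c_j\ge1/(2N)$ and $\sum_{i\ne j}c_i\le2$ for every $j$.

Given $p$, write $\rho_i=\rho(p,u_i)$ and choose $j$ with $\rho_j$ minimal. By the triangle inequality and the concavity of $y\mapsto y^\alpha$,
$$\rho(u_j,u_i)^\alpha-\rho_i^\alpha\le(\rho_i+\rho_j)^\alpha-\rho_i^\alpha\le(2^\alpha-1)\rho_j^\alpha\le\alpha\rho_j^\alpha\qquad(i\ne j).$$
Consequently, using \eqref{eq:small} and $\rho_j\le1$,
$$\sum_ic_i\rho_i^\alpha\ge\varphi(u_j)+\Big(\frac1{2N}-2\alpha\Big)\rho_j^\alpha\ge\varphi(u_j)+L\alpha\rho_j\ge\varphi(p).$$
This proves the lemma. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:gap}.} (i) Choose pairwise non-parallel unit vectors $u_1,\dots,u_N$ such that every unit facet normal is among the $\pm u_j$. The functions in Lemma~\ref{lem:cusp} are even, so we first correct the asymmetry of $h_K^\alpha$ at these points.

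Outside the hyperplanes $u_j^\perp$, the functions $\sgn\ip{u_j}\cdot$ are linearly independent, because crossing $u_j^\perp$ at a generic point changes only the $j$-th one. So there are unit vectors $s_1,\dots,s_N$, outside these hyperplanes, for which the matrix $(\sgn\ip{u_j}{s_l})_{j,l}$ is invertible. For small $\alpha$, the system
$$\sum_lb_l\,\sgn\ip{u_j}{s_l}\,|\ip{u_j}{s_l}|^\alpha=h_K(u_j)^\alpha-h_K(-u_j)^\alpha\qquad(1\le j\le N)$$
therefore has a solution with $b_l=O(\alpha)$. Here and below, implied constants do not depend on $\alpha$. Set
$$G(p)=\sum_l|b_l|\,\ip p{\sgn(b_l)s_l}_+^\alpha,\qquad\varphi=h_K^\alpha-G.$$
Then $\varphi(u_j)=\varphi(-u_j)=1+O(\alpha)$.

The function $h_K$ is Lipschitz and bounded away from zero on $S^{d-1}$, so $h_K^\alpha$ has Lipschitz constant $O(\alpha)$ there. For $y,y_0\in[-1,1]$, $y_0\ne0$ and $\alpha\le1$, we have $|y_+^\alpha-(y_0)_+^\alpha|\le|y-y_0|/|y_0|$. Hence $|G(p)-G(\pm u_j)|\le O(\alpha)\|p\mp u_j\|$. By \eqref{eq:rho}, $\varphi$ satisfies the conditions of Lemma~\ref{lem:cusp} with a constant $L$ independent of $\alpha$.

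For small $\alpha$, the function $G+\sum_ic_i\rho(\cdot,u_i)^\alpha$ is thus of the form $\Phi_{\sigma,\alpha}$, dominates $h_K^\alpha$, and equals it at all facet normals. By Lemma~\ref{lem:criterion}, $\alpha\in A(K)$. The remaining assertions of (i) follow from Properties~\ref{prop:basic}, since a polytope is not strictly convex.

(ii) If some moment is infinite, then $\alo(\pr)<\infty$, and \eqref{eq:inclusion} forces $\aup(\pr)\le\alpha_*(K)$. The lower bound follows from \eqref{eq:depthtail}. Theorem~\ref{thm:attain}(i), applied with $\alpha=\alpha_*(K)$, shows that the exponent cannot be lowered. \qed

\subsection{Proof of Theorem~\ref{thm:section}}

The following form of Hlawka's inequality is known; see \cite{Ressel}. We include a short proof.

\begin{lemma}\label{lem:hlawka}
For $0<\alpha\le1$ and real $x,y,z$,
$$|x+y|^\alpha+|x+z|^\alpha+|y+z|^\alpha\le|x|^\alpha+|y|^\alpha+|z|^\alpha+|x+y+z|^\alpha.$$
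\end{lemma}

\noindent{\bf Proof.} Put $w=-x-y-z$. Both sides are invariant under permutations of $(x,y,z,w)$ and under a common change of sign. If three of the four numbers are all nonnegative or all nonpositive, we may assume $x,y,z\ge0$. With $f(t)=\alpha t^{\alpha-1}$, the right side minus the left side is then
$$\int_0^x\big[f(t)-f(t+y)-f(t+z)+f(t+y+z)\big]\,dt,$$
which is nonnegative because $f$ is convex. Otherwise we may assume that $x,y>0$, that $z,w<0$, and that $y$ has the smallest modulus. Then $|x+y|^\alpha\le|x|^\alpha+|y|^\alpha$, $|y+z|\le|z|$ and $|x+z|=|y+w|\le|w|$. \qed

\medskip
Let $N=d+1$ and $h=h_{C_d}$. Let $q_i$ be the orthogonal projection of $e_i$ on the hyperplane $\{\sum x_i=0\}$, and put $q_I=\sum_{i\in I}q_i$. The facet normals of $C_d$ are the $\pm q_i$, and
$$q_{\{1,\dots,N\}}=0,\qquad h(q_I)=\min\{|I|,N-|I|\}.$$

{\it Upper bound.} Let $\alpha\in A(C_d)$, so that $\alpha\le1$, and take $\Phi$ as in \eqref{eq:even}. Let $m_k$ be the average of $\Phi(q_I)$ over the sets $I$ of size $k$. By Lemma~\ref{lem:criterion},
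$$m_0=m_N=0,\qquad m_1=1,\qquad m_\ell\ge\ell^\alpha.$$
Apply Lemma~\ref{lem:hlawka} to $\ip{q_I}s$, $\ip{q_{I'}}s$ and $\ip{q_i}s$, where $I$, $I'$ and $\{i\}$ are disjoint and have sizes $a$, $b$ and $1$. Integrating in $s$ and averaging over the sets gives
$$m_{a+b}+m_{a+1}+m_{b+1}\le m_a+m_b+1+m_{a+b+1}\qquad(a+b\le N-1).$$
In terms of $\Delta_k=1+m_k-m_{k+1}$, this reads $\Delta_{a+b}\le\Delta_a+\Delta_b$. Put $S_k=\Delta_1+\dots+\Delta_{k-1}=k-m_k$. For $2\le k\le N-1$, summing $\Delta_k\le\Delta_a+\Delta_{k-a}$ over $1\le a\le k-1$ yields $(k-1)\Delta_k\le2S_k$. Hence
$$\frac{S_{k+1}}{(k+1)k}\le\frac{S_k}{k(k-1)}.$$
Since $\ell\ge2$ and $S_N=N$, we get $S_\ell\ge\ell(\ell-1)/(N-1)$. Therefore
$$\ell^\alpha\le m_\ell=\ell-S_\ell\le\frac{\ell(N-\ell)}{N-1}.$$

{\it Attainment.} Define $\alpha\in(0,1)$ by $\ell^\alpha=\ell(N-\ell)/(N-1)$. Let $\sigma$ put mass $1/(N-1)$ at each vector $e_i-e_j$, $i\ne j$. Then
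$$\Phi\Big(\sum_ia_iq_i\Big)=\frac1{N-1}\sum_{i<j}|a_i-a_j|^\alpha,\qquad\Phi(q_I)=\frac{|I|(N-|I|)}{N-1}.$$
In particular $\Phi(\pm q_i)=1=h(\pm q_i)^\alpha$. The function $x\mapsto\log\big(e^x(N-e^x)/(N-1)\big)-\alpha x$ is concave and vanishes at $x=0$ and at $x=\log\ell$. So $k(N-k)/(N-1)\ge k^\alpha$ for $1\le k\le\ell$, and $\Phi(q_I)\ge h(q_I)^\alpha$ for every $I$.

Now let $p=\sum a_iq_i$ be arbitrary. By permutation invariance we may assume $a_1\ge\dots\ge a_N$. Then $p=\sum_{k<N}\lambda_kq_{[k]}$, where $[k]=\{1,\dots,k\}$ and $\lambda_k=a_k-a_{k+1}\ge0$. The numbers $\ip{q_{[k]}}{e_i-e_j}$, $i<j$, are all nonnegative. The reverse Minkowski inequality for $\alpha<1$ and the sublinearity of $h$ give
$$\Phi(p)^{1/\alpha}\ge\sum_k\lambda_k\,\Phi(q_{[k]})^{1/\alpha}\ge\sum_k\lambda_k\,h(q_{[k]})\ge h(p).$$
By Lemma~\ref{lem:criterion}, $\alpha\in A(C_d)$. \qed

\subsection{Proof of Theorem~\ref{thm:cross}}

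The support function of $B_1^d$ is $\max_i|p_i|$, and its facet normals are the sign vectors.

{\it Upper bound.} Let $\alpha\in A(B_1^d)$, so that $\alpha\le1$, and take $\Phi$ as in \eqref{eq:even}. Let $\zeta$ be uniform on $\{-1,1\}^d$. Let $\xi$ have independent coordinates, equal to $0$ with probability $3/4$ and to each of $\pm2$ with probability $1/8$. For real $y$,
$$\E\cos(y\xi_1)=\tfrac34+\tfrac14\cos2y=\tfrac12(1+\cos^2y)\ge|\cos y|.$$
Multiplying over the coordinates gives $\E\cos(t\ip\xi s)\ge\E\cos(t\ip\zeta s)$ for all $t$ and $s$. Since $|y|^\alpha$ is a positive multiple of $\int_0^\infty(1-\cos ty)\,t^{-1-\alpha}dt$, we deduce that $\E|\ip\xi s|^\alpha\le\E|\ip\zeta s|^\alpha$. Integrating in $s$ and using Lemma~\ref{lem:criterion},
$$2^\alpha\big(1-(3/4)^d\big)=\E\max_i|\xi_i|^\alpha\le\E\,\Phi(\xi)\le\E\,\Phi(\zeta)=1.$$

{\it Lower bound.} Take $K=\sqrt d\,B_1^d$. Let $u_1,\dots,u_N$, $N=2^{d-1}$, be the normalised sign vectors with positive first coordinate. For $i\ne j$,
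$$\rho(u_i,u_j)^2\ge1-(1-2/d)^2\ge1/d.$$
We have $h_K(\pm u_j)=1$, and \eqref{eq:rho} gives $h_K(p)\le1+\sqrt{2d}\,\rho(p,u_j)$ on $S^{d-1}$. For $\alpha\le1$, the function $\varphi=h_K^\alpha$ therefore satisfies the conditions of Lemma~\ref{lem:cusp} with $L=\sqrt{2d}$ and $\theta=d^{-1/2}$. Since $1+L+\log(1/\theta)\le3\sqrt d$, condition \eqref{eq:small} holds for $\alpha=2^{-d}/(12\sqrt d)$. By Lemma~\ref{lem:criterion}, this $\alpha$ belongs to $A(K)=A(B_1^d)$. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}

Apply the inequality in the appendix with $\nu=n^{-2}$. By the Borel--Cantelli lemma, there is $\kappa_n=O(\log n/n)$ such that almost surely, for all large $n$ and all halfspaces $H$,
$$|\pr_n(H)-\pr(H)|^2\le\kappa_n\max\{\pr(H),\pr_n(H)\}.$$
This implies $\pr_n(H)\le2\pr(H)+\kappa_n$. By \eqref{eq:levels}, $\kappa_n=o(\gamma_n)$. So \eqref{eq:approx} holds for large $n$ with $\Q_n=\pr_n$ and $\eps_n=(3\kappa_n/\gamma_n)^{1/2}\to0$. Fix a realisation with this property.

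(i) If the sample has shape $K$ within $\delta$, then $\pr$ satisfies $(S_\delta)$. This is all that was used in the proof of Theorem~\ref{thm:main}, from which the alternative in Theorem~\ref{thm:gap}(ii) was deduced.

(ii) By \eqref{eq:approx}, for large $n$,
$$D\big(\gamma_n/(1-\eps_n),\pr\big)\subset D(\gamma_n,\pr_n)\subset D\big((1-\eps_n)\gamma_n,\pr\big).$$
Together with \eqref{eq:rvshape}, this gives $\gamma_n^{1/\alpha}D(\gamma_n,\pr_n)\to K$. \qed

\section{Conclusion}\label{sec:concl}

When the extreme depth regions have a limit shape $K$, the possible finite positive tail exponents are exactly the elements of $A(K)$, for populations and for samples. In this sense the suggestion of \cite{SKV23} is correct, and its scope can be stated precisely. A centred ellipsoid excludes none of these exponents, while certain $\ell^p$ balls in dimension at least three exclude all but one. A polytope leaves only distributions with all moments finite and distributions with exponents at most $\alpha_*(K)$. No shape certifies exponential decay, or any other prescribed decay faster than all powers.

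Three questions are left open. Theorem~\ref{thm:cross} places $\alpha_*(B_1^d)^{1/d}$ asymptotically between $1/2$ and $3/4$, and we have not determined the exact rate. We do not know whether $A(K)$ is an interval for every non-symmetric polytope. Finally, the tolerance $\delta(K,J)$ in Theorem~\ref{thm:main} comes from a compactness argument, and an explicit value would be needed to turn the results into a statistical test.

\appendix
\section{Appendix: Relative deviation inequality}

We use the relative deviation inequalities of Vapnik and Chervonenkis; see \citet[Theorem~5.1]{BBL}. Halfspaces in $\real^d$ cut out at most $(2n+1)^{d+1}$ subsets of any $2n$ points, so the inequalities take the following form. For every $\pr$, $n\ge1$ and $\nu\in(0,1)$, with probability at least $1-2\nu$, all halfspaces $H$ satisfy
$$
|\pr_n(H)-\pr(H)|^2\le\frac{4\big((d+1)\log(2n+1)+\log(4/\nu)\big)}{n}\,\max\{\pr(H),\pr_n(H)\}.
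$$

\end{document}
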